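\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Least Overshoot and Slowest Growth for\\ Discrete Linear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Countably many scalar systems $\dot x_n=a_nx_n+b_nu$, with $a_n\downarrow 0$ and $b_n\ne0$, are driven by one input. Their poles can be placed in the closed left half-plane under polynomial decay of $(a_n)$, whereas the known stabilization theorems need exponential decay. We ask how large the state must become, both in this gap and in the stabilizable case. To every such ensemble we attach an explicit sequence $(\Gamma_n)$. The least overshoot equals $\sup_n\Gamma_n$ up to logarithmic factors with absolute constants, and the infimum of the achievable exponents of polynomial growth is exactly $\limsup\log\Gamma_n/\log(1/a_n)$. For a class of regularly spaced ensembles we also find the slowest superpolynomial growth. For example, if $a_n=n^{-d}$ with $d>2$ and $|b_n|^{1/n}\to1$, it is $\exp(c_d\,t^{1/(d+1)})$, where
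\[
c_d=(d+1)\Big(\frac{\pi}{d}\Big)^{d/(d+1)}\sin\frac{\pi}{2(d+1)} .
\]
Every constant above $c_d$ is achieved by a static linear feedback, and no constant below $c_d$ is achieved by any controller.
\end{abstract}

%%==================================%%
\section{Introduction}
%%==================================%%

In ensemble control, one signal is broadcast to a whole population of systems. When every member is unstable, the signal that corrects one member disturbs all the others, and the disturbance is worse when their growth rates are close together. For countable populations of scalar linear systems, Chen~\cite{Chen} and Bosnich and Chen~\cite{BC} studied when feedback can overcome this difficulty. Their results display a wide gap. Pole placement is possible for growth rates such as $n^{-3}$, while stabilization by diagonalization with negative real poles requires the rates to decay exponentially. Inside the gap, the location of the poles shows that the closed loop grows subexponentially, and it shows nothing more. This paper asks \emph{how slowly the ensemble can be made to grow}.

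\subsection{Problem formulation}

We work in the setting of~\cite{Chen,BC}. Let $X$ be one of the complex sequence spaces $\ell^p$ ($1\le p\le\infty$), $c$, or $c_0$, with unit vectors $e_n$. For $A=\operatorname{diag}(a_1,a_2,\dots)$ and $b=(b_n)\in X$, consider
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+bu(t),
\end{equation}
where the scalar input $u$ is locally integrable. A static linear feedback $u=kx$, with $k\in X^*$, gives the closed-loop generator $T_k:=A+bk$. A sequence $k\in\ell^1$ acts on each of these spaces by $kx=\sum_n k_nx_n$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The numbers $a_n$ are positive and decrease strictly to zero, and $b_n\neq0$ for all $n\in\N$.
\end{assumption}

Once the $a_n$ are positive, the rest of this assumption is, up to reordering, necessary for pole placement~\cite[Theorem 2.1]{Chen}. We measure growth as follows.

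\begin{definition}
A function $w:[0,\infty)\to(0,\infty)$ is \textbf{achievable} if for every initial state with $\|x(0)\|\le1$ there is an input such that $\|x(t)\|\le w(t)$ for all $t\ge0$. It is \textbf{feedback achievable} if there is a $k\in X^*$ such that $\|e^{tT_k}\|\le w(t)$ for all $t\geq 0$. The \textbf{least overshoot} is
\[
M_*:=\inf_{k\in X^*}\ \sup_{t\ge0}\|e^{tT_k}\|\in[1,\infty].
\]
\end{definition}

The first notion places no restriction on how the input is chosen, so it covers nonlinear, dynamic, and time-varying controllers. All of our lower bounds are proved for this notion.

\begin{definition}\label{def:rate}
The ensemble has \textbf{slowest growth} $e^{G(t)}$ if for each $\sigma>1$ some constant multiple of $e^{\sigma G}$ is feedback achievable, and for each $\sigma<1$ no constant multiple of $e^{\sigma G}$ is achievable.
\end{definition}

\subsection{Literature review}

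For finite-dimensional systems, feedback with prescribed transient bounds has been studied through matrix inequalities~\cite{HPW} and through optimization of the Kreiss constant~\cite{AN}. The literature on peaking concerns the overshoot that a fixed plant suffers when fast decay is demanded; see~\cite{SK}, and see~\cite{QW} for recent sharp orders. Here no decay is demanded, and the overshoot is caused by the open-loop modes alone. Feedback for continuum ensembles is treated in~\cite{SW}.

Several ideas that we use are classical. Poisson integrals and Blaschke products are the standard source of limitations on sensitivity functions~\cite{FL}. The products $\Pi_n$ below are those of Carleson's interpolation theorem, and they govern controllability of diagonal systems~\cite{JP}. Our formula for the growth exponent resembles the formula for the minimal null-control time in terms of a condensation index~\cite{ABGT}. The asymptotics of products in Section~\ref{sec:three} are of Lindel\"of--Valiron type~\cite{Levin}. We know of no earlier work that determines growth rates for~\eqref{eq:sys}, or that bounds its least overshoot from both sides uniformly in the number of members.

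\subsubsection{Results from the prior work}

The closest works are~\cite{Chen,BC}. For a null sequence $\lambda=(\lambda_n)$ in the closed left half-plane, both use the infinite Ackermann gain
\begin{equation}\label{eq:ack}
k_n(\lambda):=-\frac{a_n-\lambda_n}{b_n}\prod_{m\ne n}\frac{a_n-\lambda_m}{a_n-a_m}.
\end{equation}
If $k(\lambda)\in X^*$, then the spectrum of $T_{k(\lambda)}$ consists of the $\lambda_n$ and $0$~\cite[Theorem 2.2]{Chen}. Suppose that $a_n=n^{-d}$. If $d>2$ and $|b_n|^{1/n}\to1$, then some $k(\lambda)$ belongs to $\ell^1$, and if $d<2$, then no $k(\lambda)$ is bounded~\cite[Theorem 2.3]{Chen}.

Bosnich and Chen prove that if $\lambda$ is negative and $T_{k(\lambda)}$ is diagonalizable, then $(a_n)$ and $(|b_n|)$ decay uniformly exponentially~\cite[Theorem 1.4]{BC}. Conversely, they obtain stability when these two sequences and $(a_n/|b_n|)$ decay in this way and $\lambda$ is close to $-a$, in a precise sense~\cite[Theorem 1.5 and Corollary 1.6]{BC}. Our gains are also of the form~\eqref{eq:ack}, but we choose the poles differently and never diagonalize.

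\subsection{Main results}

Our first question concerns arbitrary ensembles.

\begin{enumerate}
\item[(Q1)] Which constant bounds, and which bounds of at most polynomial growth, are achievable?
\end{enumerate}

For $s>0$ and $n\in\N$, define
\begin{equation}\label{eq:Gamma}
\Pi_n:=\prod_{m\ne n}\frac{a_n+a_m}{|a_n-a_m|},\qquad
\beta(s):=\Big\|\Big(\frac{s\,b_m}{s+a_m}\Big)_{m}\Big\|_X,\qquad
\Gamma_n:=\frac{2\beta(a_n)}{|b_n|}\,\Pi_n .
\end{equation}
The factor $\Pi_n$ measures how crowded the modes are near $a_n$. The other factor compares the response of the whole ensemble on the time scale $1/a_n$ with that of member $n$. Since $2\beta(a_n)\ge|b_n|$, we have $1\le\Pi_n\le\Gamma_n\le\infty$.

\begin{definition}
A \textbf{gauge} is a function $w:[0,\infty)\to[e,\infty)$ that is constant on $[0,1]$ and for which $y\mapsto\log w(e^y)$ is nondecreasing, concave, and Lipschitz on $[0,\infty)$. We denote the Lipschitz constant by $\omega$, so that
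\begin{equation}\label{eq:gauge}
w(\tau t)\le\tau^\omega w(t)\quad\text{for }\tau\ge1,\ t\ge0 .
\end{equation}
\end{definition}

Examples are the constants $M\ge e$ and the functions $M\max(1,t)^\omega$. The following theorem says that $\Gamma_n$ is, up to logarithms, the size that the state must reach on the time scale $1/a_n$.

\begin{theorem}\label{thm:one}
Let $w$ be a gauge.
\begin{enumerate}
\item If $w$ is achievable, then $\Gamma_n\le C\,w(1/a_n)\log^{1+\omega}w(1/a_n)$ for all $n$, where $C$ depends only on $\omega$.
\item If $\Gamma_n\le w(1/a_n)$ for all $n$, then there is a nonpositive sequence $\lambda$ such that $k(\lambda)\in\ell^1$ and
\[
\|e^{tT_{k(\lambda)}}\|\le C\,w(t)\log^2w(t)\quad\text{for all }t\ge0,
\]
where $C$ may depend on the ensemble and on $w$.
\end{enumerate}
If $w$ is constant, then both constants $C$ are absolute, and both items also hold for finite ensembles.
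\end{theorem}

Applying the theorem to the two examples of gauges gives the next result.

\begin{corollary}\label{cor:one}
Let $\Gamma:=\sup_n\Gamma_n$.
\begin{enumerate}
\item For every finite or infinite ensemble, $M_*$ is finite if and only if $\Gamma$ is. In that case, with an absolute constant $C$,
\[
\frac{\Gamma}{C\log(e\Gamma)}\le M_*\le C\,\Gamma\log^2(e\Gamma).
\]
\item For every infinite ensemble, with $\inf\emptyset=\infty$,
\[
\inf\big\{\omega\ge0:\ \|e^{tT_k}\|=O(t^\omega)\text{ as $t\to\infty$ for some }k\in X^*\big\}
=\limsup_{n\to\infty}\frac{\log\Gamma_n}{\log(1/a_n)} .
\]
\end{enumerate}
Both statements remain true if arbitrary inputs are allowed in place of static linear feedback.
\end{corollary}

\begin{remark}
The qualitative part of item 1 bears on the closing question of~\cite{BC}, which asks whether stabilizability forces $(|b_n|)$ and $(a_n/|b_n|)$ to decay uniformly exponentially. In $\ell^p$ with $p<\infty$ it does: the sums $\sum_{m\ge n}|b_m/b_n|^p$ and $\sum_{m\le n}|a_nb_m/(a_mb_n)|^p$ are at most $\Gamma^p$, so~\cite[Proposition 2.3]{BC} applies. In $c_0$, $c$, and $\ell^\infty$ it does not, since $\Gamma<\infty$ for $a_n=2^{-n}$ and $b_n=1/n$.
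\end{remark}

For $a_n=n^{-d}$, the exponent in item 2 is infinite. This leads to our second question.

\begin{enumerate}
\item[(Q2)] What is the slowest growth when no polynomial bound is achievable?
\end{enumerate}

We address it for regularly spaced modes. From now on, $y_n:=\log(1/a_n)$.

\begin{definition}
The sequence $(a_n)$ has \textbf{density $D$ of order $\rho\in[0,\infty)$} if $D:\R\to[1,\infty)$ is nondecreasing, unbounded, and of class $C^2$, and
\[
\lim_{y\to\infty}\frac{D'(y)}{D(y)}=\rho,\qquad
\lim_{y\to\infty}\frac{D''(y)}{D(y)}=\rho^2,\qquad
\lim_{n\to\infty}(y_{n+1}-y_n)D(y_n)=1 .
\]
\end{definition}

For $t>0$, let $y(t)$ be the unique solution of $t=\pi e^{y}D(y)$, and put
\begin{equation}\label{eq:G}
G(t):=K_\rho\,D(y(t)),\qquad K_\rho:=\frac{\pi(1+\rho)}{\rho}\,\sin\frac{\pi\rho}{2(1+\rho)} .
\end{equation}
We set $G(0):=G(0+)$. At $\rho=0$, all expressions in $\rho$ are understood as limits; thus $K_0=\pi^2/2$.

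\begin{theorem}\label{thm:two}
Suppose that $(a_n)$ has density $D$ of order $\rho$.
\begin{enumerate}
\item If $\sigma<1$, then no constant multiple of $e^{\sigma G}$ is achievable, whatever $b$ is.
\item Suppose further that $\rho<1$, that $D(y)/y\to\infty$, and that $\log|b_n|=o(D(y_n))$. If $\sigma>1$, then some constant multiple of $e^{\sigma G}$ is achievable. If moreover $\rho<1/2$, then it is feedback achievable, with a gain $k(\lambda)\in\ell^1$ and $\lambda$ nonpositive.
\end{enumerate}
\end{theorem}

The two theorems together describe the passage from polynomial to exponential decay of $(a_n)$.

\begin{corollary}\label{cor:two}
The following hold in each of the spaces $X$.
\begin{enumerate}
\item If $a_n=n^{-d}$ with $d>2$ and $|b_n|^{1/n}\to1$, then the slowest growth is
\[
\exp\Big((d+1)\Big(\frac{\pi}{d}\Big)^{d/(d+1)}\sin\Big(\frac{\pi}{2(d+1)}\Big)\,t^{1/(d+1)}\Big).
\]
For $1<d\le2$, the same holds with ``achievable'' in place of ``feedback achievable'' in Definition~\ref{def:rate}.
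\item If $a_n=e^{-hn^\alpha}$ with $h>0$ and $0<\alpha<1$, and $b_n=\sqrt{a_n}$, then the slowest growth is
\[
\exp\Big(\frac{\pi^2}{2\alpha h^{1/\alpha}}\,(\log^+t)^{1/\alpha-1}\Big).
\]
For $\alpha=1/2$ and $t\geq1$, this is $t^{\pi^2/h^2}$.
\item If $a_n=e^{-hn}$ and $b_n=\sqrt{a_n}$, then $\log M_*=\dfrac{\pi^2}{2h}+O\Big(\log\dfrac1h\Big)$ as $h\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
By item 1, the threshold $d=2$ of~\cite{Chen} is no obstacle to subexponential growth once general inputs are allowed. Item 3 shows why we avoid diagonalization. If $T_{k(-a)}=P(-A)Q$ with $Q=P^{-1}$, then $P_{nn}Q_{nn}=\Pi_n^2$ by~\cite[Proposition 2.1]{BC}. The resulting overshoot bound $\|P\|\|Q\|$ is therefore at least $M_*^{2-o(1)}$ in that example.
\end{remark}

Section~\ref{sec:two} proves Theorem~\ref{thm:one}. Section~\ref{sec:three} proves Theorem~\ref{thm:two} and Corollary~\ref{cor:two}.

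%%==================================%%
\section{Proof of Theorem~\ref{thm:one}}\label{sec:two}
%%==================================%%

The proof rests on three propositions. The first two are used again in Section~\ref{sec:three}. We note that $\beta(s)$ is nondecreasing and $\beta(s)/s$ is nonincreasing, so
\begin{equation}\label{eq:beta}
\beta(s)\le\beta(\tau s)\le\tau\beta(s)\quad\text{for }\tau\ge1 .
\end{equation}
For $\nu\ge1$, define
\[
g_\nu(v):=\log\coth\frac{\nu|v|}{2},\qquad P_\nu(v):=\frac{\nu}{\pi\cosh\nu v}.
\]
Then $P_\nu$ is a probability density on $\R$, and $\log\Pi_n=\sum_{m\ne n}g_1(y_m-y_n)$. The first proposition is the obstruction that every controller faces.

\begin{proposition}\label{prop:lower}
Let $w\ge1$ be nondecreasing and achievable. Fix $0<\theta<\pi/2$, and put $\nu:=\pi/(2\theta)$ and
\[
V(y):=\log\int_0^\infty w(\tau e^y)\,e^{-\tau\cos\theta}\,d\tau .
\]
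Suppose that $V(y)\le C(1+e^{\mu y})$ on $\R$ for some $C$ and some $0<\mu<\nu$. Then, for every $n$,
\begin{equation}\label{eq:PJ}
\log\frac{2\beta(a_n)}{|b_n|}+\sum_{m\ne n}g_\nu(y_m-y_n)\le3+\int_\R V(y_n+v)P_\nu(v)\,dv .
\end{equation}
\end{proposition}

To construct controllers, we prescribe the sensitivity function. Suppose that $\sum_n a_n<\infty$, and let
\begin{equation}\label{eq:S}
B(z):=\prod_n\frac{z-a_n}{z+a_n},\qquad E(z):=\prod_i\Big(1+\frac{\tau_i}{z}\Big)^{q_i},\qquad S:=BE,
\end{equation}
where $\tau_i>0$, $q_i\in\mathbb Z$, and $\sum_i|q_i|\tau_i<\infty$. The function $S$ is analytic outside a compact interval $\mathcal I=[-\tau,0]$. It has simple zeros at the $a_n$, and $S(\infty)=1$. Define
\begin{equation}\label{eq:k}
k_n:=-\frac{1}{b_nS'(a_n)},\qquad\text{so that}\qquad
|k_n|=\frac{2a_n\Pi_n}{|b_n|E(a_n)}=\frac{a_n\Gamma_n}{\beta(a_n)E(a_n)} .
\end{equation}

\begin{proposition}\label{prop:synth}
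Suppose that the sequence $k$ in~\eqref{eq:k} belongs to $\ell^1$. Then
\begin{equation}\label{eq:R}
R(z):=(z-A)^{-1}+S(z)\,(z-A)^{-1}b\,k\,(z-A)^{-1}
\end{equation}
extends analytically to $\C\setminus\mathcal I$. Let $\Phi(t):=\frac1{2\pi i}\oint e^{tz}R(z)\,dz$, where the contour surrounds $\mathcal I$.
\begin{enumerate}
\item For every $x_0\in X$, the function $\Phi(t)x_0$ solves~\eqref{eq:sys} with $x(0)=x_0$ for some input.
\item If $E(z)=\prod_n(z+a_n)/(z-\lambda_n)$ for a summable nonpositive sequence $\lambda$, then $k=k(\lambda)$ and $\Phi(t)=e^{tT_k}$.
\end{enumerate}
\end{proposition}

The main step is the choice of poles. Put
\[
\bar w:=w\log w,\qquad \kappa(s):=\sum_n\frac{s\,|k_n|}{s+a_n}.
\]

\begin{proposition}\label{prop:poles}
Let $w$ be a gauge with $\Gamma_n\le w(1/a_n)$ for all $n$. Then there is an $E$ as in item 2 of Proposition~\ref{prop:synth} such that $k\in\ell^1$ and
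\begin{equation}\label{eq:key}
|E(z)|\,\frac{\beta(s)\kappa(s)}{s}\le C\,\bar w(1/s)\quad\text{for }|z|=s>0,\ |\arg z|\le\frac{3\pi}4 .
\end{equation}
If $w$ is constant, then $C$ is absolute and the ensemble may be finite.
\end{proposition}

We prove these propositions in \S\ref{ss:lower}--\S\ref{ss:poles} and deduce the theorem in \S\ref{ss:items}.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{ss:lower}

\begin{proof}
Take a solution with $x(0)=e_n$ and $\|x(t)\|\le w(t)$. Since $V$ is finite, the Laplace transform $\hat x$ is analytic for $\re z>0$. The input cancels in
\[
\frac{d}{dt}\Big(\frac{x_m}{b_m}-\frac{x_n}{b_n}\Big)=\frac{a_mx_m}{b_m}-\frac{a_nx_n}{b_n}.
\]
Transforming this identity shows that
\[
f(z):=\frac{(z-a_m)\hat x_m(z)-\delta_{mn}}{b_m}
\]
does not depend on $m$. Hence $f(a_n)=-1/b_n$, and $f(a_m)=0$ for $m\ne n$.

Let $|z|=s=e^{-y}$ and $|\arg z|\le\theta$. For each $m$ we have $|f(z)|\,s|b_m|/(s+a_m)\le s|\hat x_m(z)|+\delta_{mn}$. Taking norms and using $V\geq0$, we obtain
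\begin{equation}\label{eq:f}
|f(z)|\,\beta(s)\le s\|\hat x(z)\|+1\le2e^{V(y)} .
\end{equation}

The map $\zeta=(a_n/z)^\nu$ takes the sector $|\arg z|<\theta$ onto the right half-plane, and it takes $a_n$ to $1$. By~\eqref{eq:beta} and~\eqref{eq:f}, $\log^+|f|=O(1+|\zeta|^{\mu/\nu})$. As $\mu/\nu<1$, the Poisson--Jensen inequality for the half-plane holds with no contribution from infinity. Green's function with pole at $1$ has the value $g_\nu(y_m-y_n)$ at the image of $a_m$. The harmonic measure at $1$ of the two rays $\zeta=\pm ie^{\nu v}$ together is $P_\nu(v)\,dv$. Therefore
\[
\log\frac1{|b_n|}+\sum_{m\ne n}g_\nu(y_m-y_n)
\le\int_\R\big[\log2+V(y_n+v)-\log\beta(a_ne^{-v})\big]P_\nu(v)\,dv .
\]
Finally, $\log\beta(a_ne^{-v})\ge\log\beta(a_n)-|v|$, and $\log4+\int|v|P_\nu(v)\,dv\le\log4+4/\pi<3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:synth}}

\begin{proof}
Near $a_n$, the operator $(z-A)^{-1}$ is $e_ne_n^\top/(z-a_n)$ plus an analytic function. Since $S(a_n)=0$, the functional $U(z):=S(z)k(z-A)^{-1}$ is analytic at $a_n$, and the only term of $R$ that could be singular there is
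\[
\Big(\frac1{z-a_n}+\frac{S(z)b_nk_n}{(z-a_n)^2}\Big)e_ne_n^\top .
\]
It has at most a simple pole, with coefficient $1+S'(a_n)b_nk_n=0$. Thus $R$ and $U$ are analytic outside $\mathcal I$.

We have $R(z)=I/z+O(z^{-2})$ at infinity, so $\Phi(0)=I$. The identity $(z-A)R(z)=I+bU(z)$ then gives item 1, with $u(t)=\frac1{2\pi i}\oint e^{tz}U(z)x_0\,dz$.

In the situation of item 2, $S(z)=\prod_n(z-a_n)/(z-\lambda_n)$, so~\eqref{eq:k} agrees with~\eqref{eq:ack}. We now use the truncation argument of~\cite[\S3.2]{Chen}. Partial fractions give
\[
\prod_{n\le N}\frac{z-\lambda_n}{z-a_n}=1-\sum_{n\le N}\frac{r_{n,N}\,k_nb_n}{z-a_n},\qquad
r_{n,N}:=\prod_{m>N}\frac{a_n-a_m}{a_n-\lambda_m}\in(0,1].
\]
Since $r_{n,N}\to1$ as $N\to\infty$, dominated convergence yields $1/S(z)=1-k(z-A)^{-1}b$ for large $|z|$. For such $z$, \eqref{eq:R} is the Sherman--Morrison formula for $(z-T_k)^{-1}$. Integrating over a large circle gives $\Phi(t)=e^{tT_k}$.
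\end{proof}

\subsection{Proof of Proposition~\ref{prop:poles}}\label{ss:poles}

The construction starts from $\lambda=-a$ and changes it at one mode per scale. These changes make the \emph{gain} satisfy exponential decay conditions like those that~\cite{BC} imposes on $b$. In this subsection, constants, including those implicit in $\asymp$, are absolute if $w$ is constant. Otherwise they may depend on the ensemble and on $w$.

\begin{proof}
Since $\Pi_1<\infty$, we have $\sum_n a_n<\infty$. If $[s,es]$ contains $N\ge1$ modes and $a_n$ is one of them, then $(N-1)g_1(1)\le\log\Pi_n\le\log w(1/s)$. Hence
\begin{equation}\label{eq:count}
\#\{n:\ s\le a_n\le es\}\le C\log w(1/s)\quad\text{for all }s>0 .
\end{equation}
We first treat infinite ensembles.

\medskip\noindent\textit{Step 1: scales.}
Let $s_1:=a_1$, and let $s_{j+1}$ be the largest mode not exceeding $e^{-2}s_j$. Every mode lies in exactly one of the intervals $(e^{-2}s_j,s_j]$. Put
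\[
\Delta_j:=\log\frac{s_j}{s_{j+1}}\ge2,\qquad
\mu_j:=\frac1{\Delta_j}\log\frac{\bar w(1/s_{j+1})}{\bar w(1/s_j)}+\frac1{\Delta_j}\log\frac{\beta(s_j)}{\beta(s_{j+1})}.
\]
The function $\bar w$ is again a gauge. So the first term of $\mu_j$ is nonnegative and bounded, and it is nonincreasing in $j$ once $s_j\le1$. The second term lies in $[0,1]$ by~\eqref{eq:beta}. It follows that the integers $\bar m_j:=\max(0,\lceil\mu_j\rceil-1)$ are bounded and satisfy
\begin{equation}\label{eq:mbar}
\mu_j-1\le\bar m_j\le\mu_j,\qquad\text{and}\qquad \bar m_i\le\bar m_j+1\ \text{ if }i\ge j\text{ and }s_j\le1 .
\end{equation}
Set $m_0:=0$ and $m_j:=\min(\bar m_j,m_{j-1}+1)$. Whenever $m_j\ne\bar m_j$, we have $m_j=m_{j-1}+1$. By boundedness, $m_j=\bar m_j$ for some $j$ with $s_j\le1$, and by~\eqref{eq:mbar} this equality persists for all larger $j$.

Call $j$ \emph{free} if $m_j=\bar m_j\le m_{j-1}$. By~\eqref{eq:mbar}, the sequence $(m_j)$ eventually never increases twice in a row. Thus, of any two consecutive large indices, at least one is free. If $w$ is constant, then $m_j=\bar m_j=0$ and every $j$ is free.

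Put $d_j:=(1+m_j-\mu_j)\Delta_j$, which lies in $[0,\Delta_j]$ whenever $m_j=\bar m_j$. For free $j$, choose $\epsilon_j\in[-1,1]$ such that
\begin{equation}\label{eq:eps}
1\le d_j+\epsilon_j\le\Delta_j-1 .
\end{equation}
For all other $j$, let $\epsilon_j:=0$.

\medskip\noindent\textit{Step 2: poles.}
Define
\[
E(z):=\prod_j\Big(1+\frac{s_j}z\Big)^{m_j-m_{j-1}}\frac{z+s_j}{z+e^{-\epsilon_j}s_j}.
\]
In the product $E(z)^{-1}\prod_n(1+a_n/z)$, the factor belonging to the mode $s_j$ is
\[
(1+s_j/z)^{m_{j-1}-m_j}\,(1+e^{-\epsilon_j}s_j/z).
\]
This equals $1$ if $m_j=m_{j-1}+1$, and otherwise it is a polynomial in $1/z$ of bounded degree. The product therefore has the form $\prod_n(1-\lambda_n/z)$ with $\lambda$ summable and nonpositive, as required.

For $|z|=s$ and $|\arg z|\le3\pi/4$, we have $\log|1+\tau/z|=\log^+(\tau/s)+O(\min(\tau/s,s/\tau))$ for all $\tau>0$. Since $\Delta_j\ge2$, these errors have a bounded sum over the factors of $E$. With $E_j:=\exp\sum_{i<j}(m_i\Delta_i+\epsilon_i)$, we obtain
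\begin{equation}\label{eq:E}
|E(z)|\asymp E_j\,(s_j/s)^{m_j}\ \text{ for }s_{j+1}\le s\le s_j,\qquad |E(z)|\asymp1\ \text{ for }s\ge s_1 .
\end{equation}

\medskip\noindent\textit{Step 3: the gain.}
Put $\kappa_j:=s_j\bar w(1/s_j)/(\beta(s_j)E_j)$. By~\eqref{eq:k}, \eqref{eq:count}, and~\eqref{eq:E},
\[
\sum_{e^{-2}s_j<a_n\le s_j}|k_n|\le C\kappa_j .
\]
From the definitions,
\[
\log\frac{\kappa_j}{\kappa_{j+1}}=d_j+\epsilon_j,\qquad
\log\frac{s_j/\kappa_j}{s_{j+1}/\kappa_{j+1}}=\Delta_j-d_j-\epsilon_j .
\]
Both quantities are nonnegative when $m_j=\bar m_j$, and by~\eqref{eq:eps} both are at least $1$ when $j$ is free. Consequently, $\kappa_i\min(1,s_j/s_i)\le Ce^{-|i-j|/2}\kappa_j$ for all $i,j$. Summing over $i$ shows that $k\in\ell^1$ and $\kappa(s_j)\le C\kappa_j$. This proves~\eqref{eq:key} for $s=s_j$.

\medskip\noindent\textit{Step 4: between the scales.}
Let $s_{j+1}\le s\le s_j$. If $a_n>s_{j+1}$, then $a_n>e^{-2}s$, and so $s/(s+a_n)\asymp s/a_n$. Otherwise $s/(s+a_n)\asymp1$. Hence $\beta(s)\asymp p_1s+p_2$ and $\kappa(s)\asymp p_3s+p_4$, with coefficients $p_i\ge0$ that depend on $j$ but not on $s$. By~\eqref{eq:E}, the left side of~\eqref{eq:key} is comparable to a sum $Q(s)$ of powers of $s$ with nonnegative coefficients.

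If $s_j\le1$ or $w$ is constant, then $\log Q(e^{-y})-\log\bar w(e^y)$ is convex on this range, so it is largest at an endpoint. Step 3 therefore gives~\eqref{eq:key} on the whole range. The finitely many other ranges affect only the constant. For $s\ge s_1$, we use $\beta(s)\le2\beta(s_1)$ and $\kappa(s)\le2\kappa(s_1)$.

\medskip
Finally, let the ensemble be finite and $w$ constant. Then there is a last scale $s_J$, and we set $m_J=\epsilon_J=0$. The construction assigns exactly one negative pole to each mode, and the arguments above cover $s\ge s_J$. For $s\le s_J$, we have $|E(z)|\asymp E_J$, $\beta(s)/s\asymp\beta(s_J)/s_J$, and $\kappa(s)\le\kappa(s_J)$, so~\eqref{eq:key} holds there too.
\end{proof}

\subsection{Proof of items 1 and 2}\label{ss:items}

\begin{proof}[Proof of item 1]
Here $C$ depends only on $\omega$. By~\eqref{eq:gauge}, $V(y)\le\log w(e^y)+(1+\omega)\log(1/\cos\theta)+C$. With $L_n:=\log w(1/a_n)\ge1$, Proposition~\ref{prop:lower} gives
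\begin{equation}\label{eq:boot}
\log\frac{2\beta(a_n)}{|b_n|}+\sum_{m\ne n}g_\nu(y_m-y_n)\le L_n+(1+\omega)\log\frac1{\cos\theta}+C
\end{equation}
for every $\nu>1$. We apply this twice.

First take $\nu=2$. All terms on the left are nonnegative, so at most $CL_n$ of the $y_m$ lie within distance $1$ of $y_n$. This holds for every $n$. By~\eqref{eq:gauge}, for each $j\in\mathbb Z$ the interval $[y_n+j,y_n+j+1]$ therefore contains at most $C(L_n+|j|)$ of the $y_m$. Since
\[
g_1(v)-g_\nu(v)=\int_1^\nu\frac{|v|\,d\xi}{\sinh(\xi|v|)}\le C(\nu-1)e^{-|v|/2},
\]
replacing $g_\nu$ by $g_1$ increases the left side of~\eqref{eq:boot} by at most $C(\nu-1)L_n$.

Now take $\nu=1+1/L_n$. Then $\cos\theta\ge1-1/\nu\ge1/(2L_n)$, and we conclude that $\log\Gamma_n\le L_n+(1+\omega)\log L_n+C$.
\end{proof}

\begin{proof}[Proof of item 2]
Take $E$ and $k$ from Proposition~\ref{prop:poles}, and keep the convention on constants from \S\ref{ss:poles}. Put $\Lambda(z):=\sup_n(|z|+a_n)/|z-a_n|$. By~\eqref{eq:R} and~\eqref{eq:key},
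\begin{equation}\label{eq:Rbound}
\|R(z)\|\le\frac{\Lambda(z)}{s}\Big(1+C\,|B(z)|\,\Lambda(z)\,\bar w(1/s)\Big)\quad\text{for }|z|=s,\ |\arg z|\le\frac{3\pi}4 .
\end{equation}
Fix $t>0$, and set $L:=\log w(t)$ and $\eta:=1/(2L)$. By~\eqref{eq:count}, the modes cut $[1/t,e/t]$ into at most $CL$ pieces. Let $r$ be the midpoint of a longest piece, so that $\Lambda\le CL$ on the circle $|z|=r$. By Proposition~\ref{prop:synth} and Cauchy's theorem,
\[
e^{tT_k}=\frac1{2\pi i}\int_{\mathcal C}e^{tz}R(z)\,dz,
\]
where $\mathcal C$ is the boundary of $\{|z|>r,\ |\arg z|<\pi/2+\eta\}$, oriented upward.

We claim that $|B|\Lambda\le C$ on $\mathcal C$. If $\re z\ge0$, then every factor of $B$ has modulus at most one. Hence $|B(z)|\le|z-a_n|/|z+a_n|$ for each $n$, and $|B|\Lambda\le\sqrt2$. If $\re z<0$, then $\Lambda\le\sqrt2$. Moreover, by~\eqref{eq:count}, \eqref{eq:gauge}, and $s\ge1/t$,
\begin{align*}
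\log|B(z)|&=\frac12\sum_n\log\Big(1+\frac{4a_n|\re z|}{|z+a_n|^2}\Big)
\le C\eta\sum_n\min\Big(\frac{a_n}s,\frac s{a_n}\Big)\\
&\le C\eta\sum_{j\in\mathbb Z}e^{-|j|}(L+\omega|j|)\le C .
\end{align*}
This proves the claim.

By~\eqref{eq:Rbound}, $\|R(z)\|\le CL\bar w(t)/r$ on the arc of $\mathcal C$, and $\|R(z)\|\le C\bar w(t)/s$ on its rays. Since $|e^{tz}|\le e^e$ on the arc,
\[
\|e^{tT_k}\|\le C\bar w(t)\Big(L+\int_{1/t}^\infty e^{-ts\sin\eta}\,\frac{ds}s\Big)\le C\bar w(t)L=C\,w(t)\log^2w(t).\qedhere
\]
\end{proof}

%%==================================%%
\section{Proof of Theorem~\ref{thm:two}}\label{sec:three}
%%==================================%%

Suppose that $(a_n)$ has density $D$ of order $\rho$. Constants may now depend on the ensemble and on fixed parameters. Because $D$ is nondecreasing and $D'/D\to\rho$, we have
\begin{equation}\label{eq:RV}
\lim_{y\to\infty}\frac{D(y+v)}{D(y)}=e^{\rho v},\qquad
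\frac{D(y+v)}{D(y)}\le C_\delta\, e^{(\rho+\delta)\max(v,0)}\quad(y\ge0,\ \delta>0),
\end{equation}
where the limit is locally uniform in $v$. Put
\[
\theta_*:=\frac{\pi}{2(1+\rho)},\qquad \gamma:=\frac{\rho}{1+\rho},\qquad J_\rho:=\frac\pi\rho\tan\frac{\pi\rho}2 .
\]
Since $\theta_*+\rho\theta_*=\pi/2$,
\begin{equation}\label{eq:K}
\gamma K_\rho=\pi\cos\theta_*,\qquad(1-\gamma)K_\rho=\frac\pi\rho\sin\rho\theta_* .
\end{equation}
The angle $\theta_*$ will be both the best half-opening of the sector in the lower bound and the direction of the saddle point in the upper bound. This is why the constants agree.

We need two propositions. The first evaluates sums over the modes.

\begin{proposition}\label{prop:sums}
The following hold.
\begin{enumerate}
\item Let $\varphi$ be continuous, with $|\varphi(v)|\le Ce^{-\mu|v|}$ for some $\mu>\rho$. Then
\[
\lim_{y\to\infty}\frac1{D(y)}\sum_m\varphi(y_m-y)=\int_\R\varphi(v)e^{\rho v}\,dv,
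\]
uniformly over equicontinuous families with a common bound.
\item If $\nu=\pi/(2\theta)\geq 1$ and $\nu>\rho$, then $\sum_{m\ne n}g_\nu(y_m-y_n)\sim\frac\pi\rho\tan(\rho\theta)\,D(y_n)$. In particular, $\log\Pi_n\sim J_\rho D(y_n)$ if $\rho<1$.
\item If $\rho<1$, then $\sum_na_n<\infty$ and, uniformly for $|\phi|\le\pi/2$ as $y\to\infty$,
\[
\log|B(e^{-y+i\phi})|\le\Big(\frac\pi\rho\sin\rho|\phi|-J_\rho\cos\rho\phi+o(1)\Big)D(y).
\]
\end{enumerate}
\end{proposition}

The second provides a factor $E$ that is just large enough to make the gain summable.

\begin{proposition}\label{prop:E}
Suppose that $\rho<1$ and $D(y)/y\to\infty$, and let $\epsilon>0$. Then there is a bounded sequence of integers $q_n$ such that $E(z):=\prod_n(1+a_n/z)^{q_n}$ satisfies
\[
\log|E(e^{-y+i\phi})|=\big((1+\epsilon)J_\rho\cos\rho\phi+o(1)\big)D(y)
\]
uniformly for $|\phi|\le\pi/2$ as $y\to\infty$. If $\rho<1/2$ and $\epsilon$ is small enough, one can take $q_n\le1$ for all $n$.
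\end{proposition}

\subsection{Proof of Proposition~\ref{prop:sums}}

\begin{proof}
By the spacing hypothesis, each interval $[y,y+1]$ contains at most $CD(y+1)$ of the $y_m$. Together with~\eqref{eq:RV}, this shows that $\sum_n a_n<\infty$ if $\rho<1$. It also shows that the terms with $|y_m-y|>N$ contribute arbitrarily little to the normalized sum in item 1 when $N$ is large, uniformly in $y\geq0$. On $[-N,N]$, the points $v=y_m-y$ have spacing $(1+o(1))e^{-\rho v}/D(y)$, which tends to zero. The remaining terms thus form a Riemann sum, and item 1 follows.

For item 2, note that $|y_m-y_n|\ge|m-n|/(CD(y_n))$ when $|y_m-y_n|\le1$. Since $g_\nu$ decreases on $(0,\infty)$, the terms with $0<|y_m-y_n|\le\delta\le 1$ sum to at most $CD(y_n)\int_0^\delta g_\nu$. We may therefore cut off $g_\nu$ continuously near $0$, apply item 1, and let $\delta\to0$. The expansion $g_\nu(v)=2\sum_{j\text{ odd}}e^{-j\nu|v|}/j$, over $j\geq1$, evaluates the limit:
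\[
\int_\R g_\nu(v)e^{\rho v}\,dv=\sum_{j\text{ odd}}\frac{4\nu}{j^2\nu^2-\rho^2}=\frac\pi\rho\tan\rho\theta .
\]

For item 3, write $-\log|B(e^{-y+i\phi})|=\sum_m g(y_m-y,\phi)$, where
\[
g(v,\phi):=\frac12\log\frac{\cosh v+\cos\phi}{\cosh v-\cos\phi}=2\sum_{j\text{ odd}}\frac{\cos j\phi}{j}\,e^{-j|v|}.
\]
We have $0\le g(v,\phi)\le g_1(v)$. A cutoff near $v=0$ therefore only lowers the sum, and it changes the corresponding integral by an amount that is small uniformly in $\phi$. By item 1, the sum divided by $D(y)$ is at least, up to a uniform $o(1)$,
\[
\int_\R g(v,\phi)e^{\rho v}\,dv=\sum_{j\text{ odd}}\frac{4\cos j\phi}{j^2-\rho^2}
=\frac\pi\rho\,\frac{\sin\rho(\pi/2-|\phi|)}{\cos(\pi\rho/2)}
=J_\rho\cos\rho\phi-\frac\pi\rho\sin\rho|\phi|.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:E}}

\begin{proof}
Let $\chi:=(1+\epsilon)(1-\cos\pi\rho)/\rho^2$. By the mean value theorem,
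\begin{equation}\label{eq:incr}
\chi\big(D'(y_{n+1})-D'(y_n)\big)\longrightarrow\chi\rho^2=(1+\epsilon)(1-\cos\pi\rho).
\end{equation}
Fix a large $n_0$. Put $m_n:=0$ for $0\le n\le n_0$ and $m_n:=\lfloor\chi(D'(y_n)-D'(y_{n_0}))\rfloor$ for $n>n_0$, and let $q_n:=m_n-m_{n-1}$. By~\eqref{eq:incr}, $(q_n)$ is bounded. If $\rho<1/2$ and $\epsilon$ is small, then the limit in~\eqref{eq:incr} is less than one, and a large enough $n_0$ gives $q_n\le1$ for all $n$.

Let $m(v):=m_n$ on $[y_n,y_{n+1})$. The oscillation of $D'$ on these intervals is bounded, so $m(v)=\chi D'(v)+O(1)$. For $z=e^{-y+i\phi}$ with $|\phi|\le\pi/2$, we have
\[
\log(1+a_n/z)=\int_{y_n}^\infty\frac{dv}{1+ze^v},\qquad|1+ze^v|\ge\max(1,e^{v-y}).
\]
Summing over $n$ and then integrating by parts, we find as $y\to\infty$ that
\[
\log E(z)=\int_{y_1}^\infty\frac{m(v)\,dv}{1+ze^v}
=\chi\int_{y_1-y}^\infty D(y+v)\,\frac{e^{v+i\phi}}{(1+e^{v+i\phi})^2}\,dv+O(y).
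\]
The error is $o(D(y))$ by hypothesis. The last kernel has modulus at most $e^{-|v|}$. By~\eqref{eq:RV} and dominated convergence, $\log E(z)/D(y)$ tends, uniformly in $\phi$, to
\[
\chi\int_\R\frac{e^{\rho v}\,e^{v+i\phi}}{(1+e^{v+i\phi})^2}\,dv
=\chi e^{-i\rho\phi}\int_0^\infty\frac{\tau^\rho\,d\tau}{(1+\tau)^2}
=\chi e^{-i\rho\phi}\frac{\pi\rho}{\sin\pi\rho}=(1+\epsilon)J_\rho e^{-i\rho\phi}.
\]
Here the first equality comes from shifting the line of integration. Taking real parts finishes the proof.
\end{proof}

\subsection{Proof of items 1 and 2}

\begin{proof}[Proof of item 1]
Suppose that $w=Me^{\sigma G}$ is achievable with $\sigma<1$. We may assume that $M\ge1$ and $\sigma>0$. Fix $\theta\in(0,\theta_*)$. By~\eqref{eq:K}, for all small $\delta>0$,
\[
\eta:=\pi\cos\theta-(\gamma+\delta)K_\rho>0 .
\]
The function $G$ is nondecreasing, and $d\log G/d\log t=D'/(D+D')\to\gamma<1$. Hence, as $t\to\infty$, the ratio $G(\tau t)/G(t)$ tends to $\tau^\gamma$ locally uniformly in $\tau>0$. For large $t$ it is also at most $\tau^{(1+\gamma)/2}$ for all $\tau\ge1$. Using $\tau^\gamma\le1-\gamma+\gamma\tau$, and using monotonicity for small $\tau$, we get for all large $t$ that
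\[
G(\tau t)\le\big(1-\gamma+\delta+(\gamma+\delta)\tau\big)G(t)\quad\text{for all }\tau\ge0 .
\]
Apply this with $t=\pi e^yD(y)$, for which $G(t)=K_\rho D(y)$. For large $y$, the function $V$ of Proposition~\ref{prop:lower} then satisfies
\[
e^{V(y)}=\pi D(y)\int_0^\infty w(\tau t)\,e^{-\pi\tau D(y)\cos\theta}\,d\tau
\le\frac{\pi M}{\eta}\exp\big(\sigma(1-\gamma+\delta)K_\rho D(y)\big).
\]
As $V$ is nondecreasing, $V(y)\le\sigma(1-\gamma+\delta)K_\rho D(y)+C$ for all $y\in\R$.

Since $\nu=\pi/(2\theta)>1+\rho$, Proposition~\ref{prop:lower} applies. Drop the first term of~\eqref{eq:PJ}, which is nonnegative, divide by $D(y_n)$, and let $n\to\infty$. By Proposition~\ref{prop:sums}, \eqref{eq:RV}, and $\int_\R e^{\rho v}P_\nu(v)\,dv=1/\cos\rho\theta$,
\[
\frac\pi\rho\tan\rho\theta\le\frac{\sigma(1-\gamma+\delta)K_\rho}{\cos\rho\theta}.
\]
Letting $\delta\to0$ and then $\theta\to\theta_*$, we obtain $\sigma\ge1$ from~\eqref{eq:K}. This is a contradiction.
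\end{proof}

\begin{proof}[Proof of item 2]
Take $E$ from Proposition~\ref{prop:E}. By~\eqref{eq:k}, Proposition~\ref{prop:sums}, and the hypothesis on $b$,
\[
|k_n|=2a_n\exp\big(-(\epsilon J_\rho+o(1))D(y_n)\big),
\]
so $k\in\ell^1$ and Proposition~\ref{prop:synth} applies. If $\rho<1/2$ and $\epsilon$ is small, then item 2 of that proposition applies as well, with the pole $-a_n$ repeated $1-q_n$ times. In either case, it remains to bound $\Phi(t)$.

Propositions~\ref{prop:sums} and~\ref{prop:E} give, for all large $y$ and all $|\phi|\le\pi/2$,
\begin{equation}\label{eq:Sbound}
\log|S(e^{-y+i\phi})|\le\Big(\frac\pi\rho\sin\rho|\phi|+2\epsilon J_\rho\Big)D(y).
\end{equation}
The function $F(\phi):=\pi\cos\phi+\frac\pi\rho\sin\rho\phi$ is concave on $[0,\pi/2]$, and $F'(\theta_*)=0$. By~\eqref{eq:K}, its maximum on this interval is $K_\rho$.

For large $t$, let $y$ be the midpoint of an interval $[y_n,y_{n+1}]$ containing $y(t)$, and put $r:=e^{-y}$. Then $K_\rho D(y)\sim G(t)$ and $tr\sim\pi D(y)$. We compute $\Phi(t)$ along the contour formed by the right half of the circle $|z|=r$, the segments $\pm i[r,2a_1]$, and the left half of the circle $|z|=2a_1$. On this contour,
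\[
\|(z-A)^{-1}\|\le CD(y)/r=e^{o(D(y))},\qquad\text{so}\qquad\|R(z)\|\le e^{o(D(y))}\max(1,|S(z)|).
\]
On the small semicircle, \eqref{eq:Sbound} gives
\[
|e^{tz}|\max(1,|S(z)|)\le\exp\big((F(|\phi|)+2\epsilon J_\rho+o(1))D(y)\big).
\]
On the segments, $|e^{tz}|=1$. Since $D$ is nondecreasing, \eqref{eq:Sbound} gives $\log^+|S|\le(F(\pi/2)+2\epsilon J_\rho)D(y)+C$ there. On the large semicircle, the integrand is bounded independently of $t$. Therefore
\[
\limsup_{t\to\infty}\frac{\log\|\Phi(t)\|}{G(t)}\le1+\frac{2\epsilon J_\rho}{K_\rho},
\]
which is less than $\sigma$ when $\epsilon$ is small.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

\begin{proof}
For item 1, take $\rho=1/d$ and $D(y)=1+\rho e^{\rho y}$. Then $D(y_n)\sim n/d$ and $D(y(t))\sim\rho\,(t/(\pi\rho))^{1/(d+1)}$. Theorem~\ref{thm:two} and~\eqref{eq:G} give the stated constant.

For item 2, take $\rho=0$ and $D(y)=\alpha^{-1}h^{-1/\alpha}y^{1/\alpha-1}$ for large $y$, so that $y(t)\sim\log t$. If $\alpha<1/2$, then Theorem~\ref{thm:two} applies. If $\alpha\ge1/2$, we use that $b_n=\sqrt{a_n}$ implies
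\begin{equation}\label{eq:sqrt}
\frac12\le\frac{\beta(a_n)}{|b_n|}\le\sum_me^{-|y_m-y_n|/2}.
\end{equation}
By Proposition~\ref{prop:sums}, the right side is $O(D(y_n))$, and hence $\log\Gamma_n\sim\frac{\pi^2}2D(y_n)$. The claim now follows from Theorem~\ref{thm:one}, applied to the gauges
\[
M\exp\Big(\frac{\sigma\pi^2}{2\alpha h^{1/\alpha}}(1+\log^+t)^{1/\alpha-1}\Big),
\]
because the logarithmic factors are absorbed by an arbitrarily small change of $\sigma$.

For item 3, the right side of~\eqref{eq:sqrt} is $O(1/h)$. Moreover, $\sup_n\log\Pi_n=2\sum_{j\ge1}g_1(jh)$ lies between $\frac2h\int_h^\infty g_1$ and $\frac2h\int_0^\infty g_1=\frac{\pi^2}{2h}$. These two bounds differ by $O(\log(1/h))$, and Corollary~\ref{cor:one} completes the proof.
\end{proof}

%%==================================%%
\section{Conclusion}
%%==================================%%

We have measured the cost of controlling scalar systems with positive growth rates through one input. For arbitrary such ensembles, the sequence $(\Gamma_n)$ gives the least overshoot up to logarithmic factors and the critical exponent of polynomial growth exactly. For the regularly spaced ensembles of Theorem~\ref{thm:two} with $\rho<1/2$, the density of the modes gives the slowest growth with its sharp constant. To these accuracies, no controller does better than a static gain of Ackermann type with real poles.

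We do not know whether the logarithmic factors in Theorem~\ref{thm:one} can be removed, or whether the lower bound of Theorem~\ref{thm:two} is sharp for $\rho\ge1$. It would also be of interest to find the slowest superpolynomial growth when the modes are irregularly spaced.

\end{document}
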